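# A short proof of dissipativity guarantees for polynomial systems from noisy input-state data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Allgöwer gave a linear matrix inequality (LMI) that certifies dissipativity of a discrete-time polynomial system with known monomials and unknown coefficients. Their theorem assumes that the noise in the input-state data satisfies a quadratic matrix inequality with positive semidefinite leading block, and that a matrix built from the data is invertible. We give a short, self-contained proof of this theorem. The dualization lemma, on which the original proof rests, is replaced by a one-line identity that expresses the critical term as a difference of two quadratic forms of known sign. The noise bound may be non-strict. We also include a direct proof of their sum of squares (SOS) condition for noise that is bounded sample by sample.

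## I. Introduction

Dissipativity [1] summarizes the behavior of a system in one inequality, from which stability and performance of interconnections can be deduced. If the dynamics are unknown, this inequality has to be certified from measurements, and the certificate has to withstand measurement noise.

For linear systems, [2] turns a quadratic bound on the noise into a quadratic matrix inequality for the unknown coefficients. On this basis, [3] and [4] obtain LMI tests for dissipativity, and [5] treats Frobenius-type noise bounds. For polynomial systems, Martin and Allgöwer [6] establish an SOS test for separately bounded noise and an LMI test for cumulatively bounded noise. Later developments are found in [7] and in the survey [8]. The LMI test faces an obstacle: the data constrain the transpose $A^T$ of the coefficient matrix, whereas the dissipation inequality involves $A$. In [3], [4], [6] and [7], this gap is closed by a dualization lemma. The proofs of that lemma in [9] and [4] count eigenvalues.

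In this paper, we prove the LMI theorem [6, Theorem 15] under its original hypotheses, with the strict noise bound relaxed to a non-strict one. We split one vector into two parts and change the sign of one of them. The proof requires no feasible system set, eigenvalue count, Schur complement or matrix square root, and it invokes no outside result. The sign change is a familiar device for saddle point matrices [10], [11]. Our contribution is the proof it yields here, rather than a new test. Section V compares this proof with the existing ones.

## II. Preliminaries

### A. SOS polynomials

We write $\mathbb R[x]$ for the real polynomials in $x$ and $\mathrm{SOS}[x]$ for the sums of squares of such polynomials. The only property of SOS polynomials that we need is their non-negativity. Numbers of statements in [6] refer to the arXiv version.

### B. Problem setup

Let $z\in\mathbb R[x,u]^\ell$ be a known vector of monomials and let $A\in\mathbb R^{n\times\ell}$ be unknown. We study the system

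$$x(t+1)=f(x(t),u(t)),\qquad f(x,u)=Az(x,u), \tag{1}$$

on the set

$$\mathbb P=\{(x,u)\in\mathbb R^n\times\mathbb R^m:\ p_i(x,u)\le0,\ i=1,\dots,c\},$$

where $p_i\in\mathbb R[x,u]$.

**Definition 1 (Dissipativity).** System (1) is dissipative on $\mathbb P$ for the supply rate $s$ if some continuous, non-negative storage function $\lambda$ satisfies

$$\lambda(f(x,u))-\lambda(x)\le s(x,u)\quad\text{for all }(x,u)\in\mathbb P. \tag{2}$$

We speak of $(Q,S,R)$-dissipativity if $s(x,u)=x^TQx+2x^TSu+u^TRu$.

All storage functions below are defined and non-negative on the whole of $\mathbb R^n$.

The available samples $(\tilde x_i^+,\tilde x_i,\tilde u_i)$, $i=1,\dots,D$, obey $\tilde x_i^+=f(\tilde x_i,\tilde u_i)+\tilde d_i$ with unknown noise $\tilde d_i$. Let $\tilde X^+$, $\tilde Z$ and $\tilde D$ be the matrices with columns $\tilde x_i^+$, $z(\tilde x_i,\tilde u_i)$ and $\tilde d_i$, respectively. Then

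$$\tilde X^+=A\tilde Z+\tilde D. \tag{3}$$

## III. Dissipativity guarantees for separately bounded noise

We begin with the SOS test, which involves no transposition. Its proof is the argument of [6] carried out at the true coefficients, and we include it for completeness.

**Assumption 2 (Separately bounded noise).** There are known polynomials $\delta_i\in\mathbb R[d]$ with $\delta_i(\tilde d_i)\le0$ for $i=1,\dots,D$.

Put $Z(x,u)=I_n\otimes z(x,u)^T$, so that $f(x,u)=Z(x,u)\operatorname{vec}(A^T)$. Let $a$ be a vector of $n\ell$ indeterminates.

**Theorem 3 ([6, Theorem 8]).** Let Assumption 2 hold and let $s\in\mathbb R[x,u]$. Suppose that $\lambda\in\mathrm{SOS}[x]$ and $s_i,t_i\in\mathrm{SOS}[x,u,a]$ are such that

$$\psi=s(x,u)-\lambda(Z(x,u)a)+\lambda(x)+\sum_{i=1}^D t_i\,\delta_i\big(\tilde x_i^+-Z(\tilde x_i,\tilde u_i)a\big)+\sum_{i=1}^c s_ip_i$$

belongs to $\mathrm{SOS}[x,u,a]$. Then (1) is dissipative on $\mathbb P$ for the supply rate $s$.

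*Proof.* Evaluate $\psi$ at $(x,u)\in\mathbb P$ and $a=\operatorname{vec}(A^T)$. The argument of $\delta_i$ becomes $\tilde d_i$, so both sums are non-positive. Hence $0\le\psi\le s(x,u)-\lambda(f(x,u))+\lambda(x)$. ∎

## IV. Dissipativity guarantees for cumulatively bounded noise

We now turn to the main theorem, in which one matrix inequality constrains all noise samples together.

**Assumption 4 (Cumulatively bounded noise).** For a known symmetric matrix $\Delta$, the noise satisfies

$$\begin{bmatrix}\tilde D^T\\ I_n\end{bmatrix}^T\Delta\begin{bmatrix}\tilde D^T\\ I_n\end{bmatrix}\preceq0,\qquad \Delta=\begin{bmatrix}\Delta_1&\Delta_2\\ \Delta_2^T&\Delta_3\end{bmatrix}, \tag{4}$$

where $\Delta_1\in\mathbb R^{D\times D}$ and $\Delta_1\succeq0$.

In [6], inequality (4) is required to be strict. The data enter the test through the symmetric matrix

$$M=G\Delta G^T,\qquad G=\begin{bmatrix}\tilde Z&0\\ \tilde X^+&I_n\end{bmatrix}. \tag{5}$$

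Multiplying out gives $M=\begin{bmatrix}\tilde\Delta_1&-\tilde\Delta_2\\-\tilde\Delta_2^T&\tilde\Delta_3\end{bmatrix}$ in the notation of [6, Lemma 13]. Thus the invertibility hypothesis of [6] says that $M$ is invertible, and the matrix with blocks $\bar\Delta_j$ in [6] is $-M^{-1}$.

**Lemma 5.** Let Assumption 4 hold and let $M$ be invertible. Then $w^TM^{-1}w\ge0$ for every vector $w=\begin{bmatrix}z\\ Az\end{bmatrix}$ with $z\in\mathbb R^\ell$.

*Proof.* Let $h$ consist of the last $n$ entries of $M^{-1}w$, and write

$$M^{-1}w=e+v,\qquad v=\begin{bmatrix}-A^Th\\ h\end{bmatrix},\qquad e=\begin{bmatrix}g\\0\end{bmatrix},$$

which defines $g\in\mathbb R^\ell$. Since $v^Tw=0$ and $M$ is symmetric,

$$w^TM^{-1}w=(e+v)^Tw=(e-v)^Tw=(e-v)^TM(e+v)=e^TMe-v^TMv. \tag{6}$$

By (3) and (5),

$$G^Te=\begin{bmatrix}\tilde Z^Tg\\0\end{bmatrix},\qquad G^Tv=\begin{bmatrix}\tilde D^T\\ I_n\end{bmatrix}h.$$

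Therefore $e^TMe\ge0$ because $\Delta_1\succeq0$, and $v^TMv\le0$ by (4). ∎

To state the LMI, let the constraints have the form

$$p_i=\begin{bmatrix}z\\1\end{bmatrix}^TP_i\begin{bmatrix}z\\1\end{bmatrix},\qquad i=1,\dots,c, \tag{7}$$

and let $T_x$ and $T$ be matrices with $x=T_xz(x,u)$ and $\begin{bmatrix}x\\u\end{bmatrix}=Tz(x,u)$. The multipliers are polynomials $\sigma_i=z_i\tau_i$, where $z_i$ is a row vector of monomials in $(x,u)$ and $\tau_i\in\mathbb R^\beta$. They are represented by linear maps $\tilde P_i:\mathbb R^\beta\to\mathbb R^{(\ell+1)\times(\ell+1)}$ with

$$\sigma_ip_i=\begin{bmatrix}z\\1\end{bmatrix}^T\tilde P_i(\tau_i)\begin{bmatrix}z\\1\end{bmatrix}. \tag{8}$$

With block columns of widths $n$, $\ell$ and $1$, define

$$L_1=\begin{bmatrix}I_n&0&0\\0&T_x&0\end{bmatrix},\quad L_2=\begin{bmatrix}0&T&0\end{bmatrix},\quad L_3=\begin{bmatrix}0&I_\ell&0\\ I_n&0&0\end{bmatrix},\quad L_4=\begin{bmatrix}0&I_\ell&0\\0&0&1\end{bmatrix}.$$

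The matrix $\Theta$ of [6], written as the sum over its four diagonal blocks, is

$$\Theta=L_1^T\begin{bmatrix}-P&0\\0&P\end{bmatrix}L_1+L_2^T\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}L_2-\tau L_3^TM^{-1}L_3+\sum_{i=1}^cL_4^T\tilde P_i(\tau_i)L_4 .$$

**Theorem 6 ([6, Theorem 15], with non-strict noise bound).** Let Assumption 4 hold, let $M$ be invertible, and let the constraints and $T_x$, $T$ be as above. Suppose that $\Theta\succeq0$ for some $P\succeq0$, $\tau\ge0$ and $\sigma_i=z_i\tau_i\in\mathrm{SOS}[x,u]$ satisfying (8). Then (1) is $(Q,S,R)$-dissipative on $\mathbb P$ with storage function $\lambda(x)=x^TPx$.

*Proof.* Fix $(x,u)\in\mathbb P$, abbreviate $z=z(x,u)$, and put

$$\xi=\begin{bmatrix}Az\\z\\1\end{bmatrix},\qquad w=L_3\xi=\begin{bmatrix}z\\Az\end{bmatrix}.$$

By the definition of $\Theta$ and by (8),

$$0\le\xi^T\Theta\xi=-\lambda(f(x,u))+\lambda(x)+s(x,u)-\tau\,w^TM^{-1}w+\sum_{i=1}^c\sigma_i(x,u)p_i(x,u).$$

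Here $\tau\,w^TM^{-1}w\ge0$ by Lemma 5, and $\sigma_ip_i\le0$ on $\mathbb P$. This gives (2). ∎

**Remark 7.** The proof uses only (3) and (4) as information on $A$. Hence, as in [6], the same storage function works for every coefficient matrix that is consistent with the data and the noise bound.

## V. Comparison with existing proofs

The proof in [6] first describes the set of consistent coefficients by a matrix inequality in $A^T$. It then applies the dualization lemma twice to obtain an inequality in $A$, and ends with an SOS relaxation. The first and last steps are routine, and one application of the lemma would suffice. The relevant comparison is therefore between (6) and a proof of the dualization step. We know of three such arguments.

1. The proof of [9, Lemma 4.9] also considers the vector $M^{-1}w$. It determines the inertia of $M$ and then excludes the wrong sign by exhibiting a semidefinite subspace whose dimension is too large.
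2. The proof of [4, Lemma 3] borders the matrix by additional block rows and columns, and compares inertias by means of two Schur complements. See also [12, Section 3].
3. If $\tilde Z\Delta_1\tilde Z^T\succ0$, one can complete the square and parametrize the consistent coefficients by a contraction, as in [13] and [12, Theorem 3.3]. One then uses that the transpose of a contraction is a contraction, and identifies the result with $M^{-1}$ by block inversion.

The definiteness needed in the third argument is not implied by the hypotheses of Theorem 6. For instance, take $\tilde Z=I_2$, $\tilde X^+=\tilde D=0$, $\Delta_1=\operatorname{diag}(1,0)$, $\Delta_2=\begin{bmatrix}0&1\end{bmatrix}^T$ and $\Delta_3=-1$. Then (4) holds strictly and $M=\Delta$ is invertible, but $\tilde Z\Delta_1\tilde Z^T$ is singular.

Identity (6) uses only the symmetry of $M$ and the relation $v^Tw=0$. It needs neither the spectral facts behind the first two arguments nor the factorizations of the third. It also treats definite and semidefinite blocks alike.

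The ingredients have classical counterparts. In the coordinates $(g,h)$, the matrix $M$ has one positive and one negative semidefinite diagonal block. For definite blocks, the inverse is known to inherit this pattern [10]. Replacing $e+v$ by $e-v$ corresponds to negating one block row of a saddle point system [11]. Geometrically, Lemma 5 is an instance of the fact that, in a Krein space, the orthogonal companion of a maximal non-positive subspace is non-negative [14].

**Remark 8.** Although Theorem 6 does not need it, (6) also proves the whole dualization lemma. Let $M\in\mathbb R^{N\times N}$ be symmetric and invertible. Suppose that $\mathbb R^N=\mathcal E\oplus\mathcal V$, with $M$ positive semidefinite on $\mathcal E$ and negative definite on $\mathcal V$. Split $M^{-1}w=e+v$ accordingly.

- If $w\perp\mathcal V$, then (6) gives $w^TM^{-1}w\ge0$. Equality forces $v=0$ and $e^TMe=0$. Then $e$ minimizes the quadratic form on $\mathcal E$, so $w=Me\perp\mathcal E$ and hence $w=0$.
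- If $w\perp\mathcal E$, then (6) with $e$ and $v$ exchanged gives $w^TM^{-1}w\le0$.

Thus $M^{-1}$ is positive definite on $\mathcal V^\perp$ and negative semidefinite on $\mathcal E^\perp$. The converse is the same statement applied to $-M^{-1}$, $\mathcal E^\perp$ and $\mathcal V^\perp$.

## VI. Numerical example

The following example can be checked by hand. Let $f(x,u)=\frac14(x+u+x^2)$, $z=\begin{bmatrix}x&u&x^2\end{bmatrix}^T$ and $p_1=x^2-1$. We sample at $(1,0)$, $(-1,0)$, $(0,1)$ and $(0,-1)$, and measure $\tilde X^+=\frac14\begin{bmatrix}1&1&1&-1\end{bmatrix}$. The noise is then $\tilde D=\frac14\begin{bmatrix}-1&1&0&0\end{bmatrix}$.

For $\Delta=\operatorname{diag}(I_4,-\frac18)$, the bound (4) holds with equality, and

$$M=\begin{bmatrix}2&0&0&0\\0&2&0&\frac12\\0&0&2&\frac12\\0&\frac12&\frac12&\frac18\end{bmatrix}.$$

The splitting in Lemma 5 is $h=-2x$ and $g=\frac12\begin{bmatrix}0&u&x^2\end{bmatrix}^T$. Both sides of (6) equal $\frac12(u^2+x^4)$.

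Choose $(Q,S,R)=(-1,0,\frac34)$, $P=2$, $\tau=\frac12$, $\sigma_1=\frac34x^2$ and $\tilde P_1=\frac34\operatorname{diag}(-1,0,1,0)$. For arbitrary $\xi=\begin{bmatrix}y&\zeta^T&\kappa\end{bmatrix}^T\in\mathbb R^5$ and $\mu=\frac14(\zeta_2+\zeta_3)$, we find

$$\xi^TL_3^TM^{-1}L_3\xi=\tfrac12\zeta^T\zeta-8(y-\mu)^2,\qquad \xi^T\Theta\xi=2(y-2\mu)^2+\tfrac14(\zeta_2-\zeta_3)^2 .$$

Hence $\Theta\succeq0$, and Theorem 6 certifies dissipativity on $|x|\le1$ for the supply rate $\frac34u^2-x^2$.

## VII. Conclusions

We proved the LMI theorem of [6] by evaluating the LMI at a single vector and determining the sign of the one term that contains the inverse data matrix. This sign follows from identity (6), whose two quadratic forms are controlled by the two parts of the noise assumption. The hypotheses are those of [6], except that the noise bound need not be strict.
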